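# Liveness Synthesis for Recursive Programs: Small Summaries for Specifications with Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of recursion in liveness synthesis. Games on recursive programs with Büchi specifications are $\mathsf{2EXPTIME}$-complete, one exponential above the finite-state case. We show that this additional cost is bounded in terms of a quantity from the theory of finite games. Let $k$ be the number of memory states that the less demanding of the two players needs for the specification on finite graphs. Given a pushdown game $G$ with $m$ control states ($m=1$ for context-free games) and a Büchi automaton with $N$ states, our algorithm finds the winner and a winning strategy in time $|G|^{O(1)}\cdot 2^{O(mkN\log N)}$. It is deterministic and does not have to know $k$. Synthesis is therefore in $\mathsf{EXPTIME}$ for specifications of polynomial memory. When the specification is a deterministic parity automaton, the exponent $mk$ is unconditionally optimal up to a constant factor, and the case $k=1$ with fixed $m$ is polynomial-time equivalent to solving parity games. The main tool is a Ramsey argument that turns a memory bound into subsumption rules for procedure summaries.

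## 1 Introduction

Automata-based program analysis describes the control flow of a program by a grammar or a pushdown system, and the acceptable executions by a finite automaton. In refinement loops like that of Heizmann, Hoenicke, and Podelski [11], the automaton grows in every iteration. The dependence of an algorithm on this automaton thus limits how far the refinement can go.

We are concerned with the *liveness synthesis problem* of Meyer, Muskalla, and Neumann [14]. Prover and refuter resolve the choices of a recursive program, and prover has to keep its infinite executions inside the language $L$ of a Büchi automaton. The algorithm in [14] pays two exponentials. It first determinizes the automaton. It then summarizes each procedure by a Boolean formula whose clauses list the automaton states and priorities with which a call may return. Any set of states may appear in a clause. Since the problem is $\mathsf{2EXPTIME}$-complete, the second exponential cannot be avoided for all specifications.

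Our contribution is to show that it can be avoided whenever one of the players needs little memory for $L$ on *finite* graphs. If $k$ memory states suffice there, then each clause needs only $O(k)$ entries per control state of the program. This gives the following results.

1. For a game $G$ with $m$ control states and a Büchi automaton with $N$ states, synthesis takes time $|G|^{O(1)}\cdot2^{O(mkN\log N)}$. For polynomial $k$, this saves one exponential. The same saving holds for higher-order pushdown games.
2. For a deterministic parity automaton with $n$ states and $d$ priorities, the time is $|G|^{O(1)}\cdot(nd)^{O(mk)}\cdot d^{O(d)}$. An exponent linear in $mk$ is necessary.
3. For a deterministic parity automaton, $k=1$, and fixed $m$, the problem is polynomial-time equivalent to solving finite parity games. With unrestricted memory, it is $\mathsf{EXPTIME}$-complete already for $m=1$ [15, 18].

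The parameter $k$ depends on the language alone, so the automaton need not have any special form. For instance, unions of prefix-independent positional $\omega$-regular languages are positional [5]. Adding such languages to one another keeps $k=1$, although the deterministic automaton may grow exponentially. We do not improve the worst case over all specifications, nor do we claim that large memory makes an individual specification hard.

To shorten the clauses, we need a form of subsumption. For safety, one may replace an automaton state by a state with a smaller language. For liveness, doing so infinitely often can be wrong even between states with the same language. We therefore add *jumps* to the automaton. One player requests a jump, her opponent selects the target among $k$ states, and the run records a priority. Whether a set of jumps is sound can be decided by a finite game.

The difficulty is to find enough jumps. We prove that, given any sound set of jumps and any $k+1$ entries of a clause, one more sound jump makes one of the entries redundant. Otherwise, Ramsey's theorem would combine the $k+1$ counterexamples into a finite game that requires more than $k$ memory states. The jumps can hence be chosen greedily, and without looking at the program.

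**Related Work.** The reduction of pushdown games to finite games by claims about returns is due to Walukiewicz [18]. Applied to the product with an $n$-state automaton, it is exponential in $mn$. Formula summaries were introduced for finite words in [12] and carried over to liveness in [14]. The hardness of context-free games goes back to Muscholl, Schwentick, and Segoufin [15]. Our finite game is Walukiewicz's game with short claims and a relaxed check at returns. Its use for higher-order stacks follows Carayol et al. [4].

Memory requirements were determined for Muller conditions by Dziembowski, Jurdziński, and Walukiewicz [9]. Colcombet, Fijalkow, and Horn [8] showed that the memory of a regular safety condition is the width of its residuals under inclusion, which explains the safety case of our upper bound.

The closest work is by Casares and Ohlmann. They characterize positional $\omega$-regular languages by completing automata with $\varepsilon$-transitions [5], and for $k=1$ our Proposition 8 is a variant of this result. For larger $k$, they complete an automaton with $k$ copies of each state and obtain an $\mathsf{NP}$ procedure for the memory [6]. We borrow the choice gadget of Ohlmann [16], and from [6] the idea of combining it with signatures and extracting a homogeneous part. Our jumps branch universally and require no copies of states, which is what permits a deterministic greedy construction. To our knowledge, memory has not been used before to bound the complexity of recursive games. Our lower bound is in the style of Adachi, Iwata, and Kasai [1].

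## 2 Recursive Games and Memory

A *recursive game* $G$ has a finite alphabet $\Sigma$, a finite set $P$ of control states, and a finite stack alphabet $\Gamma$. Each *head* $pX\in P\times\Gamma$ belongs to prover or to refuter, and one head $p_0X_0$ is initial. The rules have the form
$$pX\xrightarrow{a}p'\gamma\qquad\text{with } a\in\Sigma\cup\{\varepsilon\},\ \gamma\in\Gamma^*,\ |\gamma|\le2 .$$
Some rules are *marked*. In a configuration $pX\delta$, the owner of $pX$ chooses a rule, which outputs $a$ and leads to $p'\gamma\delta$. We assume that every head has a rule and that no play empties the stack. We write $m=|P|$, and $|G|$ for the size of $G$ including its alphabet.

Given a specification $L\subseteq\Sigma^\omega$, refuter wins a play if it uses marked rules infinitely often and outputs an infinite word outside $L$. Prover wins all other plays. Ordinary pushdown games are the case in which every rule is marked and outputs a letter. The $\omega$-context-free games of [14] are instances with $m=1$, see Appendix A.

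Memory is measured without recursion. An *arena* is a finite graph whose vertices are divided between two players and whose edges have labels in $\Sigma\cup\{\varepsilon\}$. No cycle is labeled by $\varepsilon$ only, and a player who cannot move loses. A strategy *with $k$ memory states* updates its memory along every edge, and chooses moves based on the current vertex and memory state.

For $K\subseteq\Sigma^\omega$, let $\mathrm{mem}(K)$ be the least $k\ge1$ such that a player with objective $K$ who wins from a vertex of an arena can do so with $k$ memory states. Our parameter is
$$k(L)=\min\{\mathrm{mem}(L),\ \mathrm{mem}(\Sigma^\omega\setminus L)\}.$$

**Example 1.** Consider the Rabin condition stating that for some $i\le r$, letter $g_i$ occurs infinitely often and letter $b_i$ finitely often. It has a Büchi automaton with $O(r)$ states and memory $1$ [19]. The opponent may need $r!$ memory states [9], so every deterministic parity automaton for it has at least $r!$ states.

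A *deterministic parity automaton (DPA)* has a set $Q$ of $n$ states, an initial state $q_0$, and one transition for each state and letter. Each transition carries a priority in $\{0,\dots,d-1\}$, where we take $d$ to be even. A sequence of priorities is *accepting* if the least one that occurs infinitely often is even. A word is accepted if its run has an accepting sequence.

**Theorem 2 ([17]).** *A Büchi automaton with $N$ states can be turned into an equivalent DPA with $2^{O(N\log N)}$ states and $O(N)$ priorities, in time polynomial in this bound and in $|\Sigma|$.*

We order the priorities from worst to best:
$$1\sqsubset3\sqsubset\dots\sqsubset d-1\sqsubset d-2\sqsubset\dots\sqsubset2\sqsubset0 .$$
For numbers $i<i'$, priority $i$ is thus the better one exactly when it is even. The following facts are standard.

**Lemma 3.**
1. *If $i\sqsupseteq i'$, then $\min(i,j)\sqsupseteq\min(i',j)$.*
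2. *An accepting sequence stays accepting when entries are replaced by better ones.*
3. *Replacing consecutive finite blocks of a sequence by their minima does not affect acceptance.*

## 3 Liveness Synthesis

We single out one of the two players, call her *Eve*, and call her opponent *Adam*. Let $K=L$ if Eve is prover and $K=\Sigma^\omega\setminus L$ otherwise. Fix a DPA for $K$. Complementation only shifts the priorities, so either choice is available.

We assume that every marked rule outputs a letter. This is achieved by doubling the control states and postponing each mark to the next letter. A play with finitely many marks is then won by prover. A play with infinitely many marks is won by Eve if and only if its output is in $K$.

The algorithm first equips the automaton with jumps. It then uses them to build a small finite game.

### 3.1 From Memory to Jumps

An *atom* is a pair $(q,i)$ of a state and a priority. It describes a call that returns with the automaton in state $q$, the least priority seen during the call being $i$.

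A *jump* consists of a source state $q$ and a non-empty set of *targets* $(q',j)$. If Eve requests the jump in state $q$, Adam selects a target. The run then moves to $q'$ with priority $j$ and reads no letter.

**Definition 4.** Let $J$ be a set of jumps. In the *test game* for $J$, the players build a *virtual run* from $q_0$. In each step, Eve either picks a letter, and the run takes the corresponding transition, or she requests a jump in $J$ from the current state. She wins if she picks infinitely many letters, the virtual run is accepting, and the word she spells is not in $K$. We call $J$ *sound* if Adam has a winning strategy.

The empty set is sound. To decide soundness, we track the *real* state $r$ of the DPA, which ignores jumps, next to the virtual state $q$. The test game becomes a finite game on pairs $(r,q)$, with additional vertices for Adam's choices. It is a Muller game with $O(d)$ colors. Adam's objective is a union of two parity conditions and a co-Büchi condition, hence a Rabin condition.

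**Theorem 5 ([19, 3, 10]).** *Finite Muller games are determined with finite-memory strategies. A player who wins with a Rabin objective has a positional winning strategy. Muller games of size $s$ with $c$ colors can be solved in time $(c^c s)^{O(1)}$. Whether all infinite paths from a vertex of a finite graph satisfy a Rabin condition can be decided in polynomial time.*

**Example 6.** Let $K\subseteq\{a,b\}^\omega$ require that one of the letters occurs only finitely often. In state $q_a$, letter $a$ leads to $q_b$ with priority $1$, and letter $b$ loops with priority $2$. State $q_b$ is symmetric. Both states accept $K$.

The jump from $q_a$ with the single target $(q_b,3)$ is sound, as an accepting virtual run eventually stays in one state. The symmetric jump is sound as well. Together they are unsound, because Eve can spell $(ab)^\omega$ while avoiding priority $1$. There is thus no largest sound set of jumps.

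Jumps let a small set of atoms $C$ stand for a larger one. Define $\mathrm{Cov}(C)$, the set of atoms *covered* by $C$, as the least set that contains $(q,i)$ in each of the following cases:

- $(q,i')\in C$ for some $i'\sqsubseteq i$.
- Some jump in $J$ with source $q$ satisfies $(q',\min(i,j))\in\mathrm{Cov}(C)$ for all its targets $(q',j)$.

Let $S$ be a set of $k+1$ atoms with distinct states, and let $\alpha=(q,i)\in S$. We define a jump $\rho(S,\alpha)$ that makes $\alpha$ redundant in $S$. Its source is $q$. For every other atom $(q',i')\in S$, it has the target $(q',j(i,i'))$, where
$$j(i,i')=\begin{cases}2l+1&\text{if } i\sqsupseteq i',\\ 2l&\text{if } i\sqsubset i',\end{cases}\qquad l=\lfloor\min(i,i')/2\rfloor .$$
We call $J$ *$k$-complete* if for every such $S$ it contains $\rho(S,\alpha)$ for some $\alpha\in S$.

**Lemma 7.** *If $J$ is $k$-complete, every set of atoms $R$ has a subset $C$ with $|C|\le k$ and $R\subseteq\mathrm{Cov}(C)$.*

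Example 6 suggests that an early choice of a jump might block later ones. Our main technical result says that it never blocks all candidates.

**Proposition 8.** *Let $\mathrm{mem}(K)\le k$, let $J$ be sound, and let $S$ be a set of $k+1$ atoms with distinct states. Then $J\cup\{\rho(S,\alpha)\}$ is sound for some $\alpha\in S$.*

*Proof Sketch.* We build an arena in which Adam generates accepting virtual runs. At the states of $S$, he may send the play to a *hub*, where Eve chooses the state in which to continue. She wins by going back to where the play came from. A winning strategy with $k$ memory states, however, omits one of the $k+1$ options at every hub. Ramsey's theorem gives a large part of the arena in which the same atom $\alpha$ is always omitted. Any counterexample to the soundness of $\rho(S,\alpha)$ embeds into this part and defeats the strategy. The full proof is in Appendix B.1. ∎

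### 3.2 From Jumps to a Parity Game

Fix a sound and $k$-complete set $J$. An *effect* is a pair $(i,b)$ of a priority and a bit indicating a mark. Effects compose by
$$(i,b)\cdot(i',b')=(\min(i,i'),\max(b,b')),$$
with neutral element $\mathbf 1=(d-1,0)$. Applying a rule in automaton state $q$ determines a new state $q'$ and an effect. A rule with output $\varepsilon$ keeps the state and has priority $d-1$.

The *outcome* of a call is a triple $(p,q,(i,b))$ of a control state, an automaton state, and an effect. For a set $C$ of outcomes, let
$$C_{p,b}=\{(q,i)\mid(p,q,(i,b))\in C\}.$$
We call $C$ a *contract* if $|C_{p,b}|\le k$ for all $p$ and $b$. Contracts take the place of the clauses in [14].

**Definition 9.** The *summary game* has positions $(p,X,q,e,C)$, where $e$ is the effect accumulated in the current call and $C$ is the contract of this call. It starts in $(p_0,X_0,q_0,\mathbf1,\emptyset)$. In each round, the owner of $pX$ picks a rule $pX\xrightarrow{a}p'\gamma$, which determines a state $q'$ and an effect $f$.

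- If $\gamma=Y$, the round emits $f$ and leads to $(p',Y,q',ef,C)$.
- If $\gamma=YZ$, the round emits $f$, and Eve picks a contract $D$. Adam may *enter* the call, which leads to $(p',Y,q',\mathbf1,D)$. He may instead *skip* it with an outcome $(p'',q'',g)\in D$, which emits $g$ and leads to $(p'',Z,q'',efg,C)$.
- If $\gamma=\varepsilon$, the play ends. With $ef=(i,b)$, Eve wins if and only if $(q',i)\in\mathrm{Cov}(C_{p',b})$.

An infinite play that emits finitely many marks is won by prover. Any other infinite play is won by Eve if and only if the emitted priorities are accepting.

To obtain a parity game, we store the least priority since the previous mark and release it at the next mark. All other steps get priority $d$ or $d+1$, whichever favors prover. This multiplies the size by $O(d)$.

**Theorem 10.** *Let $J$ be sound and $k$-complete. A player wins $G$ if and only if this player wins the summary game. This also holds for infinite stack alphabets.*

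*Proof Sketch.* When a call returns, Eve uses jumps to reach an outcome in her contract. She then pretends that Adam skipped the call with that outcome. Soundness ensures that the actual word is in $K$.

Adam, at a call, collects the outcomes with which he would never skip. By Lemma 7, they are covered by a contract consisting of such outcomes, and against this contract he enters. If the call returns, it does so with an outcome he was prepared for. See Appendix B.2. ∎

### 3.3 Complexity

We show that, for specifications given by a DPA, the exponent of the problem is linear in $mk$. The lower bound needs no complexity assumption and holds for safety specifications.

**Theorem 11.** *There is $c>0$ such that the following holds for all $m$ and $k$ with $mk$ sufficiently large. Consider recursive games with $m$ control states whose specification $L$ has $\mathrm{mem}(L)\le k$ and is given by a DPA with two priorities. No deterministic Turing machine solves these games in time $O(s^{cmk})$, where $s$ is the size of the input.*

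The algorithm for the upper bound is as follows.

1. For $\kappa=1,2,\dots$ and both choices of Eve, try to build a sound $\kappa$-complete set. Start with $J=\emptyset$. For each set $S$ of $\kappa+1$ atoms with distinct states, add a jump $\rho(S,\alpha)$ that keeps $J$ sound. Abandon the attempt if there is none.
2. For the first successful attempt, construct the summary game with bound $\kappa$.
3. Solve it as a parity game.

**Theorem 12.** *Let $G$ be a recursive game with $m$ control states, let $L$ be given by a DPA with $n$ states and $d$ priorities, and let $k=k(L)$. The algorithm finds the winner, and a winning strategy implemented by a pushdown transducer, in time*
$$|G|^{O(1)}\cdot(nd)^{O(mk)}\cdot d^{O(d)} .$$

**Corollary 13.** *Let $k=k(L)$.*
1. *If $L$ is given by a Büchi automaton with $N$ states, the time is $|G|^{O(1)}\cdot2^{O(mkN\log N)}$. It is singly exponential when $k$ is polynomially bounded.*
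2. *Let $m$ be fixed and let $L$ be given by a DPA. Under the promise $k=1$, the problem is polynomial-time equivalent to solving parity games. Under the promise of any fixed bound on $k$, it is in $\mathsf{NP}\cap\mathsf{coNP}$.*
3. *Games on order-$t$ pushdown systems (without collapse) with Büchi specifications of polynomially bounded $k$ can be solved in $t$-fold exponential time.*

In the third case, determinization followed by the standard algorithm [2] takes $(t+1)$-fold exponential time.

## A Details on Section 2

**Context-Free Games.** In [14], the players build a leftmost derivation. Refuter has to produce an infinite word outside $L$ and to visit infinitely many sentential forms $wX$, with $w$ terminal and $X$ a non-terminal. At such a form, only productions $X\to\eta Y$ that end in a non-terminal are allowed.

We take a single control state. The stack symbols are the terminals, the non-terminals, and a copy $\hat X$ of each non-terminal for the bottom of the stack. A terminal is popped and outputs itself. Every production becomes a rule with output $\varepsilon$. A production $X\to\eta Y$ also yields the marked rule $\hat X\to\eta\hat Y$. If $X$ has no such production, $\hat X$ gets an unmarked $\varepsilon$-loop. Long right-hand sides are split with auxiliary symbols. Started from the copy of the initial symbol, this recursive game has the same winner.

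**Dead Ends.** Allowing dead ends in arenas does not change $\mathrm{mem}(K)$. Each player wins positionally on the attractor of the opponent's dead ends. The rest is an arena without dead ends, and neither player gains by leaving it.

*Proof of Lemma 3.* (1) If the two minima differ, the numerically smaller one is the numerically smaller of $i$ and $i'$. Its parity decides both comparisons.

(2) Let $2l$ be the least priority that recurs in the original sequence. In the new sequence, even priorities at most $2l$ occur infinitely often. An odd entry can only replace an odd entry that is not larger, so almost all odd entries exceed $2l$.

(3) Both sequences have the same least recurring priority. ∎

## B Details on Section 3

### B.1 Details on Subsection 3.1

*Proof of Lemma 7.* We first check that $\min(i,j(i,i'))\sqsupseteq i'$. Let $l=\lfloor\min(i,i')/2\rfloor$.

- If $i\sqsubset i'$, the minimum is $2l$, which is even and at most $i'$.
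- If $i\sqsupseteq i'$ and $i\le2l+1$, the minimum is $i$.
- If $i\sqsupseteq i'$ and $i>2l+1$, then $i'<i$, so $i'$ is odd. Hence $i'=2l+1$, which is the minimum.

Consequently, $\rho(S,\alpha)\in J$ implies $\alpha\in\mathrm{Cov}(S\setminus\{\alpha\})$. Of two atoms with the same state, the worse one covers the better one. So among any $k+1$ atoms, one is covered by the others.

By induction and Lemma 3(1), each set $\mathrm{Cov}(C)$ is closed under improving priorities. Therefore $C'\subseteq\mathrm{Cov}(C)$ implies $\mathrm{Cov}(C')\subseteq\mathrm{Cov}(C)$. We can thus delete covered atoms from $R$ one at a time until at most $k$ remain. ∎

*Proof of Proposition 8.* Assume that $J\cup\{\rho(S,\alpha)\}$ is unsound for every $\alpha\in S$. We write $\alpha=(q_\alpha,i_\alpha)$ and proceed in six steps.

**(1) Signatures.** Let $h=d/2$, and call $\lfloor i/2\rfloor$ the *level* of priority $i$. A *signature* is a vector $\theta=(\theta_0,\dots,\theta_{h-1})\in\mathbb N^h$, as in [13]. We write $\theta_{<l}$ and $\theta_{\le l}$ for its prefixes and compare vectors lexicographically. Define
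$$\theta\rhd_{2l}\theta'\iff\theta_{<l}\ge\theta'_{<l},\qquad\qquad \theta\rhd_{2l+1}\theta'\iff\theta_{\le l}>\theta'_{\le l}.$$
If $\theta\ge\eta\rhd_j\theta'$, then $\theta\rhd_j\theta'$. In any infinite chain $\theta^0\rhd_{j_0}\theta^1\rhd_{j_1}\cdots$, the priorities are accepting. Indeed, if the least recurring priority were $2l+1$, the prefixes $\theta_{\le l}$ would eventually never increase, and would decrease infinitely often.

**(2) The counterexamples.** For each $\alpha$, Eve wins the test game for $J\cup\{\rho(S,\alpha)\}$ with finite memory. The reachable part of her strategy is a finite rooted graph $E_\alpha$. A node $v$ has a virtual state $q(v)$ and prescribes a letter or a jump. It has one outgoing edge for a letter and one per target for a jump, each labeled by its virtual priority. Every infinite path from the root contains infinitely many letters, has accepting priorities, and spells a word outside $K$.

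Let $\eta_l(v)$ be the largest number of edges of priority $2l+1$ on a path from $v$ that has no smaller priority. Let $c(v)$ be the largest length of a path from $v$ consisting of jump edges. These numbers are finite, since every cycle has an even least priority and contains a letter. For each edge from $v$ to $v'$ with priority $j$, we have
$$\eta(v)\rhd_j\eta(v'),\qquad\text{and}\qquad c(v)>c(v')\ \text{ if it is a jump edge.}\tag{$*$}$$

Choose $t$ larger than all these numbers, for all $\alpha$. By Ramsey's theorem, there is $T$ with the following property. Whenever the $(3h+1)$-element subsets of $\{0,\dots,T\}$ are colored with $k+1$ colors, there is a set of $(h+1)(4t+2)$ numbers in which all these subsets have the same color.

**(3) The arena.** Fix a positional winning strategy $\sigma$ of Adam in the test game for $J$. Resolving jumps by $\sigma$ gives a graph on the pairs $z=(r,q)$. Its edges $z\xrightarrow{a,j}z'$ carry a label $a\in\Sigma\cup\{\varepsilon\}$ and a virtual priority $j$. Every infinite path from $z_0=(q_0,q_0)$ with infinitely many letters and accepting priorities spells a word in $K$.

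A *hub* is a $(3h+1)$-element subset $x$ of $\{0,\dots,T\}$. We list its elements as
$$x_0^-<x_0<x_0^+<\dots<x_{h-1}^-<x_{h-1}<x_{h-1}^+<x_* .$$
For each priority, the hub determines a vector:
$$x(2l)=(x_0,\dots,x_{l-1},x_l^+),\qquad x(2l+1)=(x_0,\dots,x_{l-1},x_l^-).$$
For a priority $i$ of level $l$, we say that $\theta$ is *above* $x(i)$ if $\theta_{\le l}>x(i)$, and *below* $x(i)$ if $\theta_{\le l}<x(i)$.

Eve's vertices in the arena are the hubs. Adam owns the triples $(z,\theta,c)$ with $\theta\in\{0,\dots,T\}^h$ and $c\in\{0,\dots,T\}$. He also owns the *exits* $(x,\beta,r)$, where $x$ is a hub, $\beta\in S$, and $r\in Q$. The edges are as follows.

- (a) $(z,\theta,c)\xrightarrow{a}(z',\theta',c')$ if $z\xrightarrow{a,j}z'$ and $\theta\rhd_j\theta'$. For $a=\varepsilon$, we also require $c>c'$.
- (b) $((r,q_\beta),\theta,c)\xrightarrow{\varepsilon}x$ if $\beta\in S$, $\theta$ is above $x(i_\beta)$, and $c>x_*$.
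- (c) $x\xrightarrow{\varepsilon}(x,\beta,r)$ for all $\beta$ and $r$.
- (d) $(x,\beta,r)\xrightarrow{\varepsilon}((r,q_\beta),\theta',c')$ if $\theta'$ is below $x(i_\beta)$ and $x_*>c'$.

The last component rules out $\varepsilon$-cycles. The initial vertex is $(z_0,(T,\dots,T),T)$.

Eve wins this arena for objective $K$. When a hub $x$ is entered from the pair $(r,q_\beta)$, she takes the exit $(x,\beta,r)$. This is well defined because the states in $S$ are distinct. Such a detour keeps the pair and lowers the signature. An infinite play therefore projects to a path from $z_0$ with infinitely many letters. By Step (1), its priorities are accepting, so its word is in $K$. A finite maximal play ends in a vertex of Adam.

**(4) A homogeneous part.** Since $\mathrm{mem}(K)\le k$, Eve has a winning strategy $\tau$ with $k$ memory states. At each hub, $\tau$ uses at most $k$ exits. Color the hub by an atom of $S$ that occurs in none of them. We obtain an atom $\alpha$ and a set $H$ of $(h+1)(4t+2)$ numbers such that $\tau$ never takes an exit $(x,\alpha,r)$ with $x\subseteq H$.

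Split $H$ into consecutive blocks $H_0<\dots<H_h$ of size $4t+2$. In each block, call the elements at positions $4,8,\dots,4t$ *used*. The three elements preceding a used element form its *gap*. The last two elements of the block are *high*.

In $E_\alpha$, rename the values $0,\dots,t-1$ of $\eta_l$, in increasing order, to the used elements of $H_l$. Rename the values of $c$ to the used elements of $H_h$ in the same way. This preserves $(*)$.

**(5) A hub for each new jump.** Let $v$ be a node of $E_\alpha$ that requests $\rho(S,\alpha)$. For $\beta\ne\alpha$, let $v_\beta$ be its successor with state $q_\beta$. We claim that there is a hub $x\subseteq H$ such that, for all $\beta\neq\alpha$,
$$\eta(v)\text{ is above }x(i_\alpha),\qquad\eta(v_\beta)\text{ is below }x(i_\beta),\qquad c(v)>x_*>c(v_\beta).$$

Take $x_*$ in the gap of $c(v)$, which gives the third condition by $(*)$. Write $\eta=\eta(v)$ and let $l$ be the level of $i_\alpha$. We choose $x_u^-,x_u,x_u^+$ in $H_u$ as follows.

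- For $u<l$, take $x_u^-$ in the gap of $\eta_u$, take $x_u=\eta_u$, and take $x_u^+$ high.
- For $u=l$ and even $i_\alpha$, take the three elements of the gap of $\eta_l$.
- For $u=l$ and odd $i_\alpha$, take $x_l^-$ in the gap of $\eta_l$, and take $x_l$ and $x_l^+$ high.
- For $u>l$, take any three elements.

The vector $x(i_\alpha)$ consists of $\eta_{<l}$ followed by an element of the gap of $\eta_l$. This gives the first condition. For the second, let $\eta'=\eta(v_\beta)$, let $u$ be the level of $i_\beta$, and let $j=j(i_\alpha,i_\beta)$. By $(*)$, we have $\eta\rhd_j\eta'$. There are four cases.

- **$u<l$ and $i_\beta$ is odd.** Then $j=2u+1$, so $\eta'_{\le u}<\eta_{\le u}$. The vector $x(i_\beta)$ is $\eta_{<u}$ followed by an element of the gap of $\eta_u$. This element exceeds every used element below $\eta_u$.
- **$u<l$ and $i_\beta$ is even.** Then $j=2u$, so $\eta'_{<u}\le\eta_{<u}$. The vector $x(i_\beta)$ is $\eta_{<u}$ followed by a high element.
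- **$u\ge l$ and $i_\alpha\sqsupseteq i_\beta$.** Then $j=2l+1$, so $\eta'_{\le l}<\eta_{\le l}$. The vector $x(i_\beta)$ starts with $\eta_{<l}$, followed by an element that is high or lies in the gap of $\eta_l$.
- **$u\ge l$ and $i_\alpha\sqsubset i_\beta$.** Then $j=2l$, so $\eta'_{<l}\le\eta_{<l}$. As $2l$ is the best priority of level at least $l$, we have $i_\alpha=2l+1\ne i_\beta$. Hence $x(i_\beta)$ starts with $\eta_{<l}$, followed by $x_l$ or $x_l^+$. Both are high.

In each case, $\eta'$ is below $x(i_\beta)$.

**(6) The contradiction.** We build a play that conforms to $\tau$, together with a path from the root of $E_\alpha$ that spells the same word. Whenever the path is in $v$, the play is in some $((r,q(v)),\theta,c)$ with $\theta\ge\eta(v)$ and $c\ge c(v)$. This holds initially.

Suppose $v$ prescribes a letter or a jump in $J$. Let $v'$ be the successor for this letter, or for the target that $\sigma$ selects at $(r,q(v))$. By $(*)$, an edge of type (a) with the same label leads to some $((r',q(v')),\eta(v'),c(v'))$.

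Suppose $v$ requests $\rho(S,\alpha)$. Adam moves to the hub $x$ from Step (5). As $x\subseteq H$, strategy $\tau$ takes an exit $(x,\beta,r')$ with $\beta\ne\alpha$. Adam continues to $((r',q_\beta),\eta(v_\beta),c(v_\beta))$, and the path continues to $v_\beta$.

The resulting infinite word is in $K$ because $\tau$ is winning. It is outside $K$ because it labels a path from the root of $E_\alpha$. ∎

### B.2 Details on Subsection 3.2

*Proof of Theorem 10.* Parity games are determined, also on infinite graphs [19]. It therefore suffices to turn a winning strategy of either player in the summary game into one in $G$.

**The simulation.** The winner maintains a finite play $\pi$ of the summary game that conforms to the winning strategy. It ends in a position with the current head of $G$, and it has one enter move for each stack symbol below the top. The winner's own rules are chosen as the strategy prescribes after $\pi$. The play $\pi$ is updated as follows.

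- A rule with $|\gamma|=1$ is copied to $\pi$.
- For a push, $\pi$ is extended by the rule, a contract, and an enter move.
- For a pop, $\pi$ is cut back to its last round with an enter move. In this round, the contract may be exchanged, and the enter move is replaced by a skip.

We explain below how to choose contracts and skips so that $\pi$ keeps conforming to the strategy.

Once the first $s$ rounds of $\pi$ have received their final form, the next rule in $G$ is not a pop. It creates round $s+1$, which is changed at most once afterwards. So $\pi$ converges to an infinite play $\pi^\infty$ that conforms to the strategy. The steps of the play in $G$ fall into consecutive finite blocks, one for each effect emitted by $\pi^\infty$.

**Eve wins the summary game.** At a push, she uses the contract prescribed by her strategy. She also maintains a play of the test game against a winning strategy $\sigma$ of Adam, into which she feeds the output letters of $G$. The jumps in this play are counted as additional steps of the blocks.

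Her invariant is as follows. The automaton state in $\pi$ is the virtual state. Each block has the mark bit of the corresponding effect in $\pi$, and its least priority is at least as good as the priority of this effect.

Consider a pop with outcome $(p',q',(i,b))$ under contract $C$. Appending it to $\pi$ gives a finished play that Eve wins, so $(q',i)\in\mathrm{Cov}(C_{p',b})$. She requests jumps according to the inductive definition of $\mathrm{Cov}$ and lets $\sigma$ answer. After finitely many jumps, she reaches a state $q''$ with some $(q'',i'')\in C_{p',b}$ such that the minimum of $i$ and the jump priorities is at least as good as $i''$.

She replaces the last enter move by a skip with $(p',q'',(i'',b))$. The blocks since that move, the pop, and the jumps are merged into one block. By Lemma 3(1), the invariant is preserved.

The play in $G$ has infinitely many marks if and only if $\pi^\infty$ does. If there are finitely many, Eve is prover because she wins $\pi^\infty$, and so she wins in $G$. Otherwise, the priorities of $\pi^\infty$ are accepting and the output is infinite. By Lemma 3(2) and (3), the virtual run is accepting. The steps for $\varepsilon$-rules do not matter here, as they carry the largest priority. Since $\sigma$ wins the test game, the output is in $K$.

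**Adam wins the summary game.** He uses no jumps. His invariant is that $\pi$ carries the real state of the DPA and the exact effect of each block.

At a push, let $R$ be the set of outcomes with which his strategy does not skip at this point, whatever contract Eve picks. Applying Lemma 7 to each $R_{p,b}$ gives a contract $D\subseteq R$ with $R_{p,b}\subse\mathrm{Cov}(D_{p,b})$ for all $p$ and $b$. Since $D\subseteq R$, his strategy answers $D$ by entering. We extend $\pi$ accordingly.

Suppose the matching pop occurs, with outcome $o$. Appending it to $\pi$ gives a finished play that Adam wins. So $o$ is not covered by $D$, and therefore $o\notin R$. Hence his strategy answers some contract $D'$ by skipping with $o$. We replace $D$ and the enter move by $D'$ and this skip, which preserves the invariant.

Again, the two plays agree on whether there are infinitely many marks. If there are finitely many, Adam is prover and wins. Otherwise, the priorities of $\pi^\infty$ are not accepting. By Lemma 3(3), the DPA rejects the output.

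Neither argument uses the finiteness of $\Gamma$. ∎

### B.3 Details on Subsection 3.3

*Proof of Theorem 11.* Let $r=\lfloor mk/4\rfloor-1$. By the time hierarchy theorem, for large $r$ there is a language that a one-tape machine $M$ decides in time $\ell^r$ on long inputs of length $\ell$, and that no multitape machine decides in time $O(\ell^{r/3})$.

**From machines to counters.** We use the alternating simulation of [7]. To certify the content of a tape cell at some time, the existential player guesses the three relevant cells one step earlier, and the universal player selects one of them. At time zero, the guess is compared with the input.

Only a time and a position have to be stored. Their digits in base $\ell$ fit into $2r+2$ counters with values in $\{0,\dots,\ell\}$. The input is kept in the finite control. We obtain an alternating automaton with increments, decrements, and zero tests, whose counters start at $0$ and stay in this range. The existential player can force a visit to the accepting state if and only if $M$ accepts. Rejecting computations loop forever.

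**The specification.** The letters are *selectors* $1,\dots,k$, vectors in $\{-1,0,1\}^k$, and $\#$. The DPA has two sinks and states $(u,z)$ with $1\le u\le k$ and $|z|\le\ell+1$. It starts in $(1,0)$. In a state $(u,z)$:

- selector $u'$ leads to $(u',0)$;
- a vector adds its $u$-th entry to $z$, truncating at the bounds;
- $\#$ leads to the rejecting sink if $z\ge0$, and to the accepting sink otherwise.

Let $L$ be the set of words that avoid the rejecting sink.

We have $\mathrm{mem}(L)\le k$. Prover remembers $u$. At a vertex $v$, she plays a move that is winning for the largest $z$ such that she wins from $v$ in state $(u,z)$. Transitions are monotone in $z$, so this keeps the actual play in her winning region. For a safety objective, that suffices.

**The game.** Each outcome of a zero test on a counter $y$ says that one of the expressions $-y$ and $y-1$ is non-negative. There are $4r+4\le mk$ such expressions. We index them as $\varphi_{p,u}$, with $p$ a control state and $u\le k$, padding with zeros.

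The stack holds, from top to bottom, the state of the counter automaton, all updates performed so far, a symbol $I$, and a symbol $B$. Refuter plays the existential role and prover the universal one. The simulation produces no output and no marks.

At a zero test, refuter announces the outcome, say $\varphi_{p,u}\ge0$. Prover either continues the simulation or challenges. A challenge pops the top symbol, outputs selector $u$, and enters control state $p$. The accepting state is popped with output $\#$.

In control state $p$, an update is popped and outputs the vector of its changes to $\varphi_{p,1},\dots,\varphi_{p,k}$. Symbol $I$ is popped and outputs their initial values. Symbol $B$ has a marked loop with output $\#$, and no other rules are marked.

If all earlier announcements were true, a challenge makes the DPA compute $\varphi_{p,u}$ without truncation. Refuter then wins exactly if the challenged announcement is true. She also wins by reaching the accepting state, and she loses if the simulation runs forever.

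If $M$ accepts, refuter thus wins by announcing truthfully. Otherwise, prover wins by challenging the first false announcement.

For fixed $m$ and $k$, the instance is computed in time $O(\ell^{c_0})$, where $c_0$ is an absolute constant. For large $r$, an algorithm with exponent $r/(3c_0)$ would contradict the choice of $M$. ∎

*Proof of Theorem 12.* Every successful attempt yields a sound $\kappa$-complete set, so the answer is correct by Theorem 10. By Proposition 8, the attempt with $\kappa=k$ succeeds for one of the two players. Hence $\kappa\le k$.

Each attempt performs at most $(k+1)(nd)^{k+1}$ soundness tests. A test game has size $|\Sigma|\cdot(nd)^{O(k)}$ and $O(d)$ colors. Taking the doubling of control states into account, there are at most $(nd+1)^{4mk}$ contracts. Each set $\mathrm{Cov}(C)$ is computed by a least fixed-point iteration over the atoms.

The parity game therefore has size $|G|^{O(1)}\cdot(nd)^{O(mk)}$ and $O(d)$ priorities. Theorem 5 gives the time bound. Positional strategies for the parity game and for Adam in the test game are found by deleting edges one at a time, at a polynomial overhead.

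With these strategies, the simulations in the proof of Theorem 10 need only finite information per call. They keep the current positions of the two finite games, and for every pending call the position at which it was made. This is a pushdown transducer, and it can be computed within the same bound. ∎

*Proof of Corollary 13.* (1) Combine Theorems 2 and 12.

(2) For $k=1$, every jump has a single target. Adam has no choices in the test game, so soundness is decidable in polynomial time by Theorem 5. For fixed $m$, the parity game is thus constructed in polynomial time. Conversely, a parity game is an instance with $m=k=1$ and no pushes.

For a fixed bound $k$, guess which player is Eve, a $k$-complete set $J$, and a positional strategy for Adam in the test game. These have polynomial size and can be verified in polynomial time. Then guess and verify a positional winning strategy for the desired player in the parity game.

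(3) An order-$t$ stack is a stack whose symbols are order-$(t-1)$ stacks. Its operations have the forms $X\to XX$, $X\to\varepsilon$, and $X\to\mathit{op}(X)$ for an operation $\mathit{op}$ of lower order. So Theorem 10 applies.

The summary game keeps only the topmost order-$(t-1)$ stack. It is an order-$(t-1)$ pushdown parity game of size $|G|^{O(1)}\cdot2^{O(mkN\log N)}$. For $t\ge2$, such games are solvable in $(t-1)$-fold exponential time in their size [2]. The case $t=1$ is (1). ∎
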